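# Consistency of the α-trimming of a probability at vanishing levels. Exact conditions and rates

Claude

*Autonomous unpublished manuscript*

The $\alpha$-trimmings of an empirical probability are compared, in Hausdorff distance, with those of the population, simultaneously for all levels above a threshold $\alpha_n$ that may tend to zero. For every probability on a complete separable metric space, necessary and sufficient conditions are found for convergence in probability and for almost sure convergence. On the unit cube, the order of the error is determined for all sample sizes, levels and dimensions, both in the worst case and for densities bounded away from zero and infinity. Consequences for central regions are given.

## 1. Introduction

Several central regions of a multivariate distribution are built from one set of probabilities, its $\alpha$-trimming. Examples are the zonoid regions of Koshevoy and Mosler [13] and the integral trimmed regions of Cascos and López-Díaz [6]. Small levels $\alpha$ give the outer regions, which describe extreme observations and risks. It is therefore natural to ask down to which level a sample of size $n$ recovers the trimming.

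Let $(S,\rho)$ be a complete separable metric space and $\mathcal P$ the class of its Borel probabilities. We write $Qf=\int f\,dQ$, denote open balls by $B(x,r)$ and put $A_r=\{x:\rho(x,A)<r\}$. If $\mathcal L$ is the class of 1-Lipschitz functions from $S$ to $[0,1]$, the distance $w(Q,Q')=\sup_{f\in\mathcal L}(Qf-Q'f)$ metrizes the weak topology. When $S$ has diameter at most one, it is the Wasserstein distance $W_1$. The empirical probability of independent observations $X_1,\dots,X_n$ with law $P$ is denoted by $P_n$.

**Definition 1.** *For $\alpha\in(0,1]$, the $\alpha$-trimming of $P$ is $P^\alpha=\{Q\in\mathcal P:Q\le\alpha^{-1}P\}$. We denote by $h_n(\alpha)$ the Hausdorff distance, relative to $w$, between $P_n^\alpha$ and $P^\alpha$. For $\alpha\in[0,1]$, we put $H_n(\alpha)=\sup\{h_n(\beta):\beta\in(0,1],\ \beta\ge\alpha\}$.*

Cascos and López-Díaz [7, Theorem 12] proved that, for $S=R^d$ and fixed $\alpha$, the sets $P_n^\alpha$ converge a.s. to $P^\alpha$ in the Painlevé–Kuratowski sense. Álvarez-Esteban *et al.* [2] studied trimmings of a fixed level along weakly convergent sequences. The coupling argument of Chazal, Cohen-Steiner and Mérigot [8], given there for $p=2$, yields

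$$h_n(\alpha)\le\alpha^{-1/p}\,W_p(P_n,P),\qquad 1\le p\le\infty. \tag{1}$$

Finer results concern parts of the problem. Del Barrio and Matrán [10] found the order of the distance from the single element $P$ to $P_n^\alpha$, for the uniform law and fixed $\alpha$. Chazal, Massart and Michel [9] treated small levels for trimmed means of distance functions.

Here we consider the whole trimming. Call a sequence $\{\alpha_n\}_n\subset(0,1]$ *admissible* if $\alpha_n$ is non-increasing and $n\alpha_n$ is non-decreasing. Constant sequences and $\alpha_n=1/n$ are admissible. Two functions of $P$ decide consistency, the mass of its sparse part and an isoperimetric function:

$$\phi_r(t)=P\{x:P(B(x,r))\le t\},\qquad J_r(t)=\sup\{P(A):A\text{ Borel},\ P(A_r)\le t\}.$$

Consider the conditions

$$\phi_r(1/n)=o(\alpha_n)\quad\text{for all }r>0, \tag{A}$$

$$\sum_{n\in\{1,2,4,8,\dots\}}\left(\frac{J_r(\alpha_n)}{2\alpha_n}\right)^{\varepsilon n\alpha_n}<\infty\quad\text{for all }r,\varepsilon>0. \tag{B}$$

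Our main result is that, for every $P$ and every admissible sequence, $H_n(\alpha_n)\to0$ a.s. if and only if (A) and (B) hold (Theorem 10). Convergence in probability is equivalent to (A) alone (Theorem 7). Constant sequences always satisfy both conditions, so the theorem of [7] is included.

We also find exact rates on $[0,1]^d$. If $\tau(n)$ is the worst-case order of $Ew(P_n,P)$, then (1) with $p=1$ gives $\tau(n)/\alpha$. The true worst-case order turns out to be $\tau(n\alpha)$ (Theorem 14). For densities bounded away from zero and infinity, Theorem 17 gives the order at every level. In the plane it is $(\log n/n)^{1/2}$, even for the supremum over all levels. This is smaller than the level-free bound $W_\infty(P_n,P)$ in (1), whose order for the uniform law is $(\log n)^{3/4}n^{-1/2}$ by Leighton and Shor [14]. For the uniform law with $d\ge3$, the upper bounds in Theorem 17 can also be derived from the matching theorems of Shor and Yukich [17] and Talagrand [19].

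Section 2 characterizes consistency, Section 3 contains the rates, and Section 4 applies both to depth-trimmed regions.

## 2. Trimming of empirical probabilities at vanishing levels

In this section we show that (A) and (B) characterize almost sure consistency. We first reduce the Hausdorff distance to inequalities between probabilities of sets. We then control those inequalities by counting observations in suitable cells, and end with the limit theorems. The sequence $\{\alpha_n\}_n$ is admissible throughout.

For $f\in\mathcal L$, let $M_\alpha(P,f)=\sup_{Q\in P^\alpha}Qf$. Formula (2) below is the usual representation of conditional value-at-risk; see Rockafellar and Uryasev [16].

**Lemma 2.** *For every $P\in\mathcal P$ and $f\in\mathcal L$,*

$$M_\alpha(P,f)=\int_0^1\min\{1,\alpha^{-1}P(f>t)\}\,dt=\min_{t\ge0}\{t+\alpha^{-1}P(f-t)_+\}, \tag{2}$$

*and the minimum is attained at some $t$ with $P(f>t)\le\alpha$. Moreover,*

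$$h_n(\alpha)=\sup_{f\in\mathcal L}|M_\alpha(P_n,f)-M_\alpha(P,f)|. \tag{3}$$

**Proof.** Every $Q\in P^\alpha$ satisfies $Qf\le t+\alpha^{-1}P(f-t)_+$. Let $t_0$ be the least $t\ge0$ with $P(f>t)\le\alpha$. Since $P(f\ge t_0)\ge\alpha$, some $Q\in P^\alpha$ equals $\alpha^{-1}P$ on $\{f>t_0\}$ and has its remaining mass on $\{f=t_0\}$. It gives equality at $t_0$ and satisfies $Q(f>t)=\min\{1,\alpha^{-1}P(f>t)\}$. This proves (2).

Trimmings are convex and weakly compact, since the proof of [7, Lemma 3] applies in $S$. The map $(Q',f)\mapsto Qf-Q'f$ is affine and continuous in each variable. Hence, for all $Q,P'\in\mathcal P$, Sion's minimax theorem [18] gives

$$\inf_{Q'\in(P')^\alpha}w(Q,Q')=\sup_{f\in\mathcal L}\{Qf-M_\alpha(P',f)\}.$$

Take $P'=P$ and the supremum over $Q\in P_n^\alpha$, and then exchange $P$ and $P_n$. □

In particular, $h_n(\alpha)$ and $H_n(\alpha)$ are suprema of continuous functions of the sample, hence measurable. Also, (2) and (3) give $h_n(\alpha)\le w(P_n,P)/\alpha$.

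**Lemma 3.** *Let $\beta\in(0,1]$, and let $(P',P'')$ stand for either ordering of $P$ and $P_n$.*

*(i) If $s,\eta>0$ and $P'(A)\wedge\beta\le P''(A_s)+\eta\beta$ for both orderings and all Borel sets $A$, then $h_n(\beta)\le s+\eta$.*

*(ii) For $r\in(0,1]$ and every Borel set $A$, we have $h_n(\beta)\ge r\beta^{-1}\{P'(A)\wedge\beta-P''(A_r)\}$.*

**Proof.** Use (3) and the integral in (2). For (i), note that $\{f>t\}_s\subset\{f>t-s\}$ when $f\in\mathcal L$. For (ii), take $f=(r-\rho(\cdot,A))_+$. □

We will also use the inequalities

$$\phi_{2r}(t)\le J_r(\phi_r(t)),\qquad J_{2r}(t)\le J_r(J_r(t)). \tag{4}$$

The first holds because the $r$-neighbourhood of $\{x:P(B(x,2r))\le t\}$ lies in $\{x:P(B(x,r))\le t\}$. The second follows from $(A_r)_r\subset A_{2r}$.

The cells are obtained by Vitali's selection argument, with balls ordered by mass instead of radius.

**Lemma 4.** *Given $r>0$, there are countably many disjoint balls $B_j=B(x_j,r)$ and disjoint Borel sets $G_j\subset B(x_j,2r)$ such that the $G_j$ cover the support of $P$ and $P(B(x,r))\le2P(B_j)$ for all $x\in G_j$.*

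**Proof.** For $l=0,1,\dots$ in turn, consider the balls of radius $r$ with mass in $(2^{-l-1},2^{-l}]$ that avoid all balls already chosen, and choose a maximal disjoint family of them. Each family is finite. Every ball of radius $r$ and positive mass meets a chosen ball with at least half its mass. Put $x$ in $G_j$ if $j$ is the first index with $\rho(x,x_j)<2r$ and $P(B(x,r))\le2P(B_j)$. These sets are Borel because $x\mapsto P(B(x,r))$ is lower semicontinuous. □

Fix $r$ and these sets, and write

$$g_j=P(G_j),\qquad b_j=P(B_j),\qquad R(t)=\sum_jg_je^{-tb_j}.$$

**Lemma 5.** *Under (A), $R(cn)=o(\alpha_n)$ for every $c>0$.*

**Proof.** By Lemma 4,

$$R(cn)\le\int e^{-cnP(B(x,r))/2}\,dP(x)\le\sum_{l=1}^ne^{-c(l-1)/2}\phi_r(l/n).$$

With $m=\lfloor n/l\rfloor\ge n/(2l)$, admissibility gives $\phi_r(l/n)/\alpha_n\le2l\,\phi_r(1/m)/\alpha_m$. This is at most a constant times $l$, and it tends to zero for fixed $l$. Dominated convergence applies. □

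For $\lambda,\sigma>0$ and a fixed $\delta\in(0,1/4]$, define

$$U_n(\lambda,\sigma)=\sum_j\Big(P_n(G_j)-\frac{e^\lambda-1}{\lambda}g_j-\sigma b_j\Big)_+,\qquad V_n=\sum_j\big(g_j-(1+\delta)P_n(G_j)-\delta P_n(B_j)\big)_+.$$

If $G_j$ meets $A$, then $G_j\cup B_j\subset A_{4r}$. Summing over such $j$ shows that a.s., for all $n$ and all Borel sets $A$,

$$P_n(A)\le\Big(\frac{e^\lambda-1}{\lambda}+\sigma\Big)P(A_{4r})+U_n(\lambda,\sigma), \tag{5}$$

$$P(A)\le(1+2\delta)P_n(A_{4r})+V_n. \tag{6}$$

For $\lambda=\sigma=\delta$, the factor in (5) is at most $1+2\delta$.

The numbers $Z_j$ of observations in disjoint sets are negatively associated (Joag-Dev and Proschan [11]). Thus $E\prod_jF_j(Z_j)\le\prod_jEF_j(Z_j)$ whenever the functions $F_j\ge0$ are all non-decreasing or all non-increasing.

**Proposition 6.** *Let $\gamma=\delta^3/48$. For every integer $N\ge1$,*

$$EU_N(\lambda,\sigma)\le\lambda^{-1}e^\lambda R(\lambda\sigma N),\qquad EV_N\le R(2\gamma N),$$

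*and, for every $x>0$,*

$$\Pr\Big(\sup_{n\ge N}U_n(\lambda,\sigma)>x\Big)\le\exp\{-N(\lambda x-e^\lambda R(\lambda\sigma N))\}, \tag{7}$$

$$\Pr\Big(\sup_{n\ge N}V_n>x\Big)\le\exp\{-\gamma N(x-R(2\gamma N))\}. \tag{8}$$

**Proof.** Let $Z=NP_N(G_j)$ and $y=N\{\lambda^{-1}(e^\lambda-1)g_j+\sigma b_j\}$. Since $Z$ is binomial,

$$Ee^{\lambda(Z-y)_+}\le1+e^{-\lambda y}E(Ze^{\lambda Z})\le1+e^{-\lambda y}Ng_je^\lambda e^{Ng_j(e^\lambda-1)}=1+Ne^\lambda g_je^{-\lambda\sigma Nb_j}.$$

Negative association and monotone convergence give

$$Ee^{\lambda NU_N(\lambda,\sigma)}\le\exp\{Ne^\lambda R(\lambda\sigma N)\}. \tag{9}$$

Next, let $I=\{j:g_j>\delta b_j/2\}$. Let $\xi_j$ be the indicator of $\{P_N(G_j)<g_j/(1+\delta)\}$ if $j\in I$, and of $\{P_N(B_j)<b_j/2\}$ otherwise. Then $V_N\le\sum_jg_j\xi_j$. Chernoff's inequality bounds $E\xi_j$ by $e^{-N\delta^2g_j/8}$ in the first case and by $e^{-Nb_j/8}$ in the second. Both bounds are at most $e^{-2\gamma N(g_j+b_j)}$, so

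$$Ee^{2\gamma Ng_j\xi_j}\le1+2\gamma Ng_je^{-2\gamma Nb_j}.$$

Separate $I$ from its complement by the Cauchy–Schwarz inequality, and use negative association within each group. This gives

$$Ee^{\gamma NV_N}\le\exp\{\gamma NR(2\gamma N)\}. \tag{10}$$

The bounds on the means follow from (9), (10) and Jensen's inequality. Finally, each $\{P_n(A)\}_n$ is a reversed martingale for the $\sigma$-fields of events invariant under permutations of the first $n$ observations. By convexity, $\{e^{\lambda NU_n(\lambda,\sigma)}\}_{n\ge N}$ and $\{e^{\gamma NV_n}\}_{n\ge N}$ are reversed submartingales. Doob's inequality gives (7) and (8). □

We can now treat convergence in probability. The necessity part uses the mass left uncovered by the sample. This quantity was studied by Berend and Kontorovich [3], and Maurer [15] used it to bound $W_1(P_n,P)$ from below.

**Theorem 7.** *The following are equivalent: (i) $H_n(\alpha_n)\to0$ in probability; (ii) $h_n(\alpha_n)\to0$ in probability; (iii) condition (A).*

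**Proof.** By (5), (6) and Lemma 3(i),

$$H_n(\alpha_n)\le4r+2\delta+\{U_n(\delta,\delta)+V_n\}/\alpha_n.$$

Under (A), the mean of the last term tends to zero by Lemma 5 and Proposition 6. As $r$ and $\delta$ are arbitrary, (iii) implies (i), which implies (ii).

Assume (ii). It is enough to prove (A) for $r\le1$. Let $F=\{x:P(B(x,r))\le1/n\}$, and let $A$ consist of the points of $F$ at distance at least $r$ from all of $X_1,\dots,X_n$. For $n\ge2$, Fubini's theorem gives $EP(A)\ge(1-1/n)^nP(F)\ge P(F)/4$. Since $P(A)\le P(F)$, we have $P(A)\ge P(F)/8$ with probability at least $1/8$. As $P_n(A_r)=0$, on that event Lemma 3(ii) gives

$$h_n(\alpha_n)\ge r\min\{1,\phi_r(1/n)/(8\alpha_n)\}.$$

Hence $\phi_r(1/n)/\alpha_n\to0$. □

For the almost sure results, put

$$a_i=\alpha_{2^i},\qquad k_i=2^ia_i,\qquad\theta_i(r)=J_r(a_i)/a_i\in[0,1].$$

Then $a_i/2\le a_{i+1}\le a_i$ and $\alpha_1\le k_i\le k_{i+1}$. Condition (B) says that $\sum_i(\theta_i(r)/2)^{\varepsilon k_i}<\infty$ for all $r,\varepsilon>0$.

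**Proposition 8.** *Under (A) and (B), $H_n(\alpha_n)\to0$ a.s.*

**Proof.** Fix $r$ and $\delta$, and let $\theta_i=\max\{\theta_i(r/2),2^{-i}\}$. Since $k_i\ge\alpha_1$, we still have $\sum_i(\theta_i/2)^{\varepsilon k_i}<\infty$ for all $\varepsilon>0$. We first show that a.s., for all large $i$,

$$V_n\le\delta a_i\quad\text{whenever }n\ge\delta2^i/\theta_i, \tag{11}$$

$$P_n(A)\le P(A_{5r})+3\delta a_i\quad\text{whenever }n\ge2^i\text{ and }P(A_{5r})\le a_i. \tag{12}$$

By the Borel–Cantelli lemma, it suffices to bound the probability of each failure, for large $i$, by $(\theta_i/2)^{\varepsilon k_i}$ with $\varepsilon>0$ independent of $i$.

For (11), apply (8) with $N=\lceil\delta2^i/\theta_i\rceil$ and $x=\delta a_i$. Lemma 5 gives $R(2\gamma N)\le R(2\gamma\delta2^i)\le\delta a_i/2$ for large $i$. The probability of failure is then at most $\exp\{-\gamma\delta^2k_i/(2\theta_i)\}$. This suffices because $e^{-1/\theta_i}\le\theta_i/2$.

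For (12), apply (7) with $N=2^i$ and $x=\delta a_i$. If $\theta_i\ge e^{-8/\delta}$, take $\lambda=\sigma=\delta$. By (5) and Lemma 5, the probability of failure is at most $e^{-\delta^2k_i/2}$ for large $i$. This suffices because $\theta_i$ is bounded below.

If $\theta_i<e^{-8/\delta}$, take $e^\lambda=\sigma=\theta_i^{-1/2}$, so that $\lambda\ge4/\delta$ and $\sigma^{-1}\le\delta$. When $P(A_{5r})\le a_i$, the definition of $J_{r/2}$ gives $P(A_{4r})\le\theta_ia_i$. Hence (5) yields $P_n(A)\le2\delta a_i+U_n(\lambda,\sigma)$. Separating the indices with $b_j\le1/(2N)$ from the others, we get

$$R(\lambda\sigma N)\le R(\sigma N)\le\phi_r(1/N)+e^{-(\sigma-1)/2}R(N).$$

For large $i$, both $R(N)$ and $\phi_{r/2}(1/N)$ are at most $a_i$, and then $\phi_r(1/N)\le\theta_ia_i$ by (4). Therefore

$$e^\lambda R(\lambda\sigma N)\le(\sigma^{-1}+\sigma e^{-(\sigma-1)/2})a_i\le a_i.$$

The probability of failure is at most $e^{-k_i(\lambda\delta-1)}\le\theta_i^{\delta k_i/4}\le(\theta_i/2)^{\delta k_i/8}$. This proves (11) and (12).

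Now fix an outcome for which (6) holds, $w(P_n,P)\to0$, and (11) and (12) hold for all $i\ge i_0$. Levels $\beta\ge a_{i_0}/2$ satisfy $h_n(\beta)\le2w(P_n,P)/a_{i_0}\to0$. So let $n\ge2^{i_0}/\theta_{i_0}$ and $\alpha_n\le\beta<a_{i_0}/2$.

For $t\in[\alpha_n,a_{i_0}]$, let $i(t)\ge i_0$ be the largest $i$ with $2^i\le n$ and $a_i\ge t$. Then $a_{i(t)+1}\le t$, and so $t\le a_{i(t)}\le2t$. Using (12) with $i=i(\beta)$, we obtain for every Borel set $A$

$$P_n(A)\wedge\beta\le P(A_{5r})+6\delta\beta.$$

We claim that also $P(A)\wedge\beta\le P_n(A_{5r})+8\delta\beta$. We may assume that $P(A)\ge\delta\beta$ and $P_n(A_{5r})\le\beta$. Put $t=\max\{P(A_r),\beta\}$. Applying (6) to $A_r$ gives

$$P(A_r)\le P_n(A_{5r})+2\delta\beta+V_n,\qquad\text{hence}\qquad t\le3\beta/2+V_n. \tag{13}$$

By (11) for $i_0$, we have $t\le a_{i_0}$. Let $i=i(t)$. Since $P(A_r)\le a_i$,

$$\theta_ia_i\ge P(A)\ge\delta\alpha_n\ge\delta2^ia_i/n.$$

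Thus (11) applies and gives $V_n\le2\delta t\le t/2$. By (13), $t\le3\beta$ and therefore $V_n\le6\delta\beta$. The first inequality in (13) now proves the claim.

Lemma 3(i) gives $\limsup_nH_n(\alpha_n)\le5r+8\delta$ a.s. Let $r$ and $\delta$ tend to zero along a sequence. □

**Proposition 9.** *If $h_n(\alpha_n)\to0$ a.s., then (B) holds.*

**Proof.** It is enough to consider $r\le1$. Fix an integer $u\ge2$, and call an index $i>u$ *steep* if $a_{i-u}\ge2a_i$. Any other index $i>u$ has $k_i>2k_{i-u}$. In each residue class modulo $u$, therefore, $k_i$ at least doubles from one non-steep index to the next. It follows that the non-steep indices contribute a finite amount to the series in (B), and that there are finitely many of them if $\{k_i\}_i$ is bounded. We may assume that infinitely many indices are steep, so that $a_i\to0$.

For a steep $i$, choose a Borel set $F_i$ with $P((F_i)_r)\le a_i$ and $p_i:=P(F_i)\ge\theta_i(r)a_i/2$. Put $n=2^{i-u}$ and $v_i=\lceil2na_i\rceil$. Let $E_i$ be the event that at least $v_i$ of the observations $X_m$, $n/2<m\le n$, fall in $F_i$.

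On $E_i$ we have $P_n(F_i)\wedge\alpha_n\ge2a_i$, so Lemma 3(ii) gives $h_n(\alpha_n)\ge ra_i/\alpha_n\ge r2^{-u}$. The events $E_i$ are independent, and the second Borel–Cantelli lemma shows that $\sum_{i\text{ steep}}\Pr(E_i)<\infty$. For large steep $i$, we have $v_i\le n/2$, $p_i\le1/2$ and $np_i\le v_i/2$. Hence

$$\Pr(E_i)\ge\binom{n/2}{v_i}p_i^{v_i}(1-p_i)^{n/2}\ge\Big(\frac{np_i}{2v_i}\Big)^{v_i}e^{-np_i}\ge\Big(\frac{2^{-u}k_i\,\theta_i(r)}{8v_i}\Big)^{v_i}. \tag{14}$$

Suppose that $k_i\to\infty$. Eventually $v_i\le2^{2-u}k_i$, so

$$\Pr(E_i)\ge(\theta_i(r)/32)^{v_i}\ge(\theta_i(r)/2)^{20\cdot2^{-u}k_i}.$$

Choosing $u$ with $20\cdot2^{-u}\le\varepsilon$ proves (B).

Suppose now that $\{k_i\}_i$ is bounded. Choose $u$ so large that $v_i=1$ for all $i$. Then (14) gives $\sum_i\theta_i(r)<\infty$ for all $r>0$. It remains to lower the exponent, and below $C$ denotes constants independent of $i$ and $l$.

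If $\theta_i(r)=0$, then $\theta_i(2r)=0$. If $2^{-l-1}<\theta_i(r)\le2^{-l}$, then $J_r(a_i)\le a_{i+l}\le C2^{-l}a_i$, and (4) gives

$$\theta_i(2r)\le C2^{-l}\theta_{i+l}(r)\le2C\,2^{-l/2}\theta_i(r)^{1/2}\theta_{i+l}(r).$$

For every $q>0$, Hölder's inequality therefore yields

$$\sum_i\theta_i(2r)^{2q/3}\le C\sum_{l\ge0}2^{-lq/3}\sum_i\theta_i(r)^{q/3}\theta_{i+l}(r)^{2q/3}\le C\sum_i\theta_i(r)^q.$$

By iteration, $\sum_i\theta_i(r)^q<\infty$ for all $r,q>0$. Since $k_i\ge\alpha_1$, (B) follows. □

Theorem 7 and Propositions 8 and 9 together prove the main result.

**Theorem 10.** *Let $P$ be a Borel probability on a complete separable metric space, and let $\{\alpha_n\}_n$ be admissible. The following are equivalent:*

*(i) $H_n(\alpha_n)\to0$ a.s.;*

*(ii) $h_n(\alpha_n)\to0$ a.s.;*

*(iii) conditions (A) and (B) hold.*

Since $\theta_i(r)\le1$, condition (B) holds whenever $n\alpha_n/\log\log n\to\infty$. A constant sequence also satisfies (A), because balls centred on the support have positive mass. Hausdorff convergence to a closed set implies Painlevé–Kuratowski convergence, so we recover [7, Theorem 12].

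**Example 11.** Let $S=R^d$ with the Euclidean distance. In (a) and (b), $P(B(x,r))$ is comparable, for fixed $r$, to the density at $x$.

(a) For a density proportional to $(1+\|x\|)^{-d-q}$ with $q>0$, the function $\phi_r(t)$ has order $t^{q/(d+q)}$ as $t\to0$. Both modes of consistency are equivalent to $n^{q/(d+q)}\alpha_n\to\infty$.

(b) For a density proportional to $e^{-\|x\|}$, the function $\phi_r(t)$ has order $t\log^{d-1}(1/t)$. Consistency in probability is equivalent to $n\alpha_n/(\log n)^{d-1}\to\infty$, and for $d\ge2$ so is almost sure consistency. For $d=1$, half-lines give $J_r(t)\ge e^{-r}t$ when $t\le1/2$. Thus (B) means that $\sum_ie^{-\varepsilon k_i}<\infty$ for all $\varepsilon>0$. As $k_i$ is monotone, almost sure consistency holds exactly when $n\alpha_n/\log\log n\to\infty$.

(c) For the standard Gaussian law, $H_n(1/n)\to0$ a.s., so $n\alpha_n\to\infty$ is not necessary even with unbounded support. Indeed, $P(B(x,r))\ge c_re^{-(\|x\|-r/2)^2/2}$, which gives $\phi_r(t)=o(t)$. The Gaussian isoperimetric inequality (see [5]) gives $J_r(t)=\Phi(\Phi^{-1}(t)-r)$, where $\Phi$ is the standard normal distribution function. Hence $\theta_i(r)\le e^{-cr\sqrt i}$ for large $i$, and (B) holds.

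## 3. Rates of convergence on the unit cube

In this section $S=[0,1]^d$ with the maximum norm, so that $w=W_1$. We first localize the Hausdorff distance to small cubes. We then treat arbitrary probabilities, and finally regular densities. Positive constants $c,C$ depend only on $d$ and, once it has been introduced, on the density bound $\kappa$. The symbol $\asymp$ denotes equality up to such constants.

For $m>0$, put

$$\tau(m)=\begin{cases}m^{-1/2},&d=1,\\ (\log(e+m)/m)^{1/2},&d=2,\\ m^{-1/d},&d\ge3.\end{cases}$$

This function decreases, while $\Psi(m)=m\tau(m)$, with $\Psi(0)=0$, is increasing and concave. We use the classical estimates

$$Ew(P_n,P)\le C\tau(n)\ \text{ for all }P,\qquad Ew(P_n,P)\ge c\tau(n)\ \text{ for uniform }P; \tag{15}$$

see Ajtai, Komlós and Tusnády [1] and Bobkov and Ledoux [4].

For $j\ge0$ and $\ell=2^{-j-3}$, let $\mathcal C_j$ be the family of balls $B=B(z,\ell)$ of $S$ with $z\in S\cap\ell Z^d$, and write $\ell_B=\ell$. The family has at most $C\ell^{-d}$ members, each of volume at least $\ell^d$, and no point lies in more than $2^d$ of them. The functions $\chi_B(x)=\prod_{i=1}^d(1-|x_i-z_i|/\ell)_+$, $B\in\mathcal C_j$, are $(d/\ell)$-Lipschitz and sum to one. Define

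$$\mu_B=nP(B),\qquad\nu_B=\min\{nP(B),nP_n(B)\},\qquad Y_B=\sup_un|P_nu-Pu|,$$

where $u$ ranges over the 1-Lipschitz functions vanishing outside $B$. Such functions satisfy $|u|\le\ell_B$.

The next result rests on a decomposition of Whitney type. Its pieces overlap boundedly across all scales together, which avoids a logarithmic loss in the plane.

**Proposition 12.** *Let $q\ge0$ be an integer, $\mathcal C=\mathcal C_0\cup\dots\cup\mathcal C_q$ and $K=2^{d+2}$. For every $\beta\in(0,1]$,*

$$h_n(\beta)\le2^{-q}+\frac{8d+2}{n\beta}\max_{\mathcal A}\sum_{B\in\mathcal A}Y_B,$$

*where the maximum is over the families $\mathcal A\subset\mathcal C$ such that*

$$\sum_{B\in\mathcal A}\ell_B^d\le K,\qquad\sum_{B\in\mathcal A}\nu_B\le Kn\beta. \tag{16}$$

**Proof.** Let $f\in\mathcal L$, and let $(P',P'')$ be an ordering of $P$ and $P_n$. By Lemma 2, there is $t\ge0$ such that $g=(f-t)_+$ satisfies $P''(g>0)\le\beta$ and $M_\beta(P'',f)=t+\beta^{-1}P''g$.

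Let $\zeta_j$ be the tent function with support $[2^{-j-1},2^{-j+1}]$ and peak value $2^{-j}$ at $2^{-j}$. It is 2-Lipschitz. The sum $\sum_{j=0}^q\zeta_j(y)$ equals $y$ on $[2^{-q},1]$ and lies between $0$ and $y$ on $[0,2^{-q}]$. Thus $\tilde g=\sum_{j=0}^q\zeta_j(g)$ satisfies $0\le\tilde g\le g$ and $f\le t+2^{-q}+\tilde g$. It follows that

$$M_\beta(P',f)-M_\beta(P'',f)\le2^{-q}+\beta^{-1}|P_n\tilde g-P\tilde g|.$$

Write $\tilde g=\sum_{j\le q}\sum_{B\in\mathcal C_j}\chi_B\zeta_j(g)$. Each summand is $(8d+2)$-Lipschitz and vanishes outside its ball. Let $\mathcal A$ index the non-zero summands. If $B\in\mathcal A\cap\mathcal C_j$, then $2^{-j-2}<g<2^{-j+2}$ throughout $B$. Each value of $g$ is compatible with at most four values of $j$, so

$$\sum_{B\in\mathcal A}I_B\le KI_{\{g>0\}}.$$

Integration against Lebesgue measure and against $nP''$ gives (16). The result follows from (3). □

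**Lemma 13.** *There are random variables $T_B\ge1$, with $\Pr(T_B>t)\le2e^{-t}$ for $t\ge1$, such that*

$$\mu_B\le2\nu_B+2T_B,\qquad Y_B\le C\ell_B\big\{\nu_B\tau(\mu_B)+\sqrt{\nu_BT_B}+T_B\big\}. \tag{17}$$

*The first term in braces is taken to be zero if $\mu_B=0$.*

**Proof.** We omit the subscript $B$. Condition on the number $N$ of observations in $B$ and apply (15), rescaled, to $P(\cdot\mid B)$. This gives

$$EY\le\ell E|N-\mu|+C\ell E\Psi(N)\le C\ell\{\sqrt\mu+\Psi(\mu)\}.$$

We use the following consequence of Bousquet's version of Talagrand's inequality [5, Theorem 12.5]. If a separable class satisfies $|u-Pu|\le b$ and $n\operatorname{Var}u(X_1)\le v$, then $Y=\sup_un|P_nu-Pu|$ exceeds $2EY+\sqrt{2vt}+2bt$ with probability at most $e^{-t}$. Here $b=2\ell$ and $v=\ell^2\mu$. Also, by Chernoff's inequality, $N\ge\mu-\sqrt{2\mu t}\ge\mu/2-t$ with probability at least $1-e^{-t}$.

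Let $T$ be the least $t\ge1$ for which $Y\le2EY+\ell\sqrt{2\mu t}+4\ell t$ and $\mu\le2\nu+2t$. It has the stated tail. To obtain (17), note that $\sqrt\mu\le\sqrt{\mu T}\le\sqrt{2\nu T}+\sqrt2\,T$. Moreover, $\Psi(\mu)\le CT$ if $\mu\le1$, and $\Psi(\mu)\le(2\nu+2T)\tau(\mu)\le2\nu\tau(\mu)+CT$ otherwise. □

Two elementary estimates will be used with (17). If $\beta\ge\alpha$, the family $\mathcal A$ satisfies (16) and $t_B\ge0$, then the Cauchy–Schwarz inequality gives

$$\frac1{n\beta}\sum_{B\in\mathcal A}\ell_B\big(\sqrt{\nu_Bt_B}+t_B\big)\le\Big(\frac K{n\alpha}\sum_{B\in\mathcal C}\ell_B^2t_B\Big)^{1/2}+\frac1{n\alpha}\sum_{B\in\mathcal C}\ell_Bt_B. \tag{18}$$

If $2^{qd}\le m$, then

$$\sum_{B\in\mathcal C}\ell_B^2\le C\sum_{j\le q}2^{j(d-2)}\le Cm\tau(m)^2,\qquad\sum_{B\in\mathcal C}\ell_B\le C\sum_{j\le q}2^{j(d-1)}\le Cm\tau(m). \tag{19}$$

**Theorem 14.** *For all $n\ge1$ and $1/n\le\alpha\le1$,*

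$$c\,\tau(n\alpha)\le\sup_{P\in\mathcal P}Eh_n(\alpha)\le\sup_{P\in\mathcal P}EH_n(\alpha)\le C\tau(n\alpha).$$

**Proof.** Put $m=n\alpha$, and take the largest $q$ with $2^{qd}\le m$. Then $2^{-q}\le2\tau(m)$. For $\beta\ge\alpha$ and a family satisfying (16),

$$\sum_{B\in\mathcal A}\ell_B\nu_B\tau(\mu_B)\le\sum_{B\in\mathcal A}\ell_B\Psi(\nu_B)\le C\Psi(n\beta)\le Cn\beta\,\tau(m).$$

The second step is Hölder's inequality for $d\ge3$. For $d\le2$ it is the Cauchy–Schwarz inequality, together with $\log(e+\nu_B)\le\log(e+Kn\beta)$. The other terms in (17) are bounded, for all $\beta\ge\alpha$ at once, by (18) with $t_B=T_B$. Since $ET_B\le C$, that bound has mean at most $C\tau(m)$ by (19). Proposition 12 now gives the upper estimate.

For the lower estimate, take $P=\alpha U+(1-\alpha)\delta_z$, where $U$ is uniform on $[0,1/2]^d$ and $z=(1,\dots,1)$. Let $N$ be the number of observations in $[0,1/2]^d$. Let $\hat U$ be their empirical probability, with $\hat U=\delta_0$ if $N=0$.

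Every 1-Lipschitz $u:[0,1/2]^d\to[0,1/2]$ extends to a member of $\mathcal L$ that vanishes at $z$. Hence $h_n(\alpha)\ge Uu-(N/m)\hat Uu$ by Lemma 2. Optimizing over $u$, and separately taking $u=1/2$, we obtain

$$h_n(\alpha)\ge w(\hat U,U)-\tfrac12|1-N/m|,\qquad h_n(\alpha)\ge\tfrac12(1-N/m)_+.$$

Since $E|1-N/m|=2E(1-N/m)_+$, it follows that $3Eh_n(\alpha)\ge Ew(\hat U,U)$. By (15) and $\Pr(N\le2m)\ge1/2$, this is at least $c\tau(m)$. □

For the rest of the section, $P$ has a density with values in $[\kappa^{-1},\kappa]$, and $1/n\le\alpha\le1$. Put $\Lambda=\log(e/\alpha)$, so that $1\le\Lambda\le1+\log n$, and define

$$e_n(\alpha)=\begin{cases}(\alpha\Lambda/n)^{1/2}+\Lambda/n,&d=1,\\ (\log(e+n)/n)^{1/2},&d=2,\\ (\Lambda/n)^{1/d},&d\ge3.\end{cases}$$

**Proposition 15.** *We have $Eh_n(\alpha)\le Ce_n(\alpha)$. If $d\ge2$, then also $EH_n(\alpha)\le Ce_n(\alpha)$.*

**Proof.** Let $\beta=\alpha$ if $d=1$, and let $\beta\ge\alpha$ be arbitrary otherwise. Take the largest $q$ with $n2^{-(q+3)d}\ge12\kappa\Lambda$. We may assume that $q\ge0$, since otherwise $n$ is bounded and the result is trivial. Then $2^{-q}\le C(\Lambda/n)^{1/d}\le Ce_n(\alpha)$, and every $B\in\mathcal C$ has $\mu_B\ge n\ell_B^d/\kappa\ge12\Lambda$. Let $\mathcal A$ satisfy (16). We estimate what the terms in (17) contribute to the bound of Proposition 12.

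For $d=1$, the first term is at most the second. For $d\ge2$, we have $\ell_B\tau(\mu_B)\le C\ell_B\tau(n\ell_B^d)\le C\tau(n)$, so by (16) the first term contributes at most $C\tau(n)\le Ce_n(\alpha)$.

Consider next a ball $B\in\mathcal A$ with $T_B\le3\Lambda$. By (17), $\nu_B\ge\mu_B/4\ge3\Lambda$. In particular, (16) gives $\Lambda/n\le\ell_B^d\le C\beta$, and so

$$\ell_B\big(\sqrt{\nu_BT_B}+T_B\big)\le C\nu_B\,\ell_B^{1-d/2}(\Lambda/n)^{1/2}\le C\nu_B\,e_n(\alpha).$$

By (16), these balls contribute at most $Ce_n(\alpha)$.

For the remaining balls, use (18) with $t_B=T_BI_{\{T_B>3\Lambda\}}$. We have $Et_B\le C\alpha^2$. By (19) with $m=n$, the right-hand side of (18) has mean at most $C\sqrt\alpha\,\tau(n)\le Ce_n(\alpha)$. None of the resulting bounds depends on $\beta$ or $\mathcal A$. □

**Proposition 16.** *We have $Eh_n(\alpha)\ge ce_n(\alpha)$.*

**Proof.** We begin with a bound valid in every dimension. Let $l$ be the least positive integer with $l^d\ge4\kappa n/\Lambda$, and divide $S$ into $l^d$ congruent cubes. Each has mass at most $\Lambda/(4n)\le1/4$, so it contains no observation with probability at least $e^{-\Lambda/2}$. Since $n\ge e^{\Lambda-1}$, the number $D$ of empty cubes satisfies $ED\ge l^de^{-\Lambda/2}\ge1$. Negative association gives $ED^2\le2(ED)^2$. By the Paley–Zygmund inequality, $D\ge ED/2$ with probability at least $1/8$.

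On that event, shrink each empty cube about its centre by the factor $1/2$, and let $A$ be the union of the resulting cubes. Then $P(A)\ge ce^{-\Lambda/2}\ge c\alpha$, while $P_n(A_r)=0$ for $r=1/(4l)$. Lemma 3(ii) gives

$$Eh_n(\alpha)\ge c(\Lambda/n)^{1/d}.$$

This leaves two cases: $d=2$ with $n$ large and $\alpha\ge n^{-1/2}$, and $d=1$ with $n\alpha\ge6\Lambda$. In both we use the following consequence of Lemma 2 and conditional Jensen's inequality. For any $\sigma$-field $\mathcal G$,

$$Eh_n(\alpha)\ge\alpha^{-1}E\sup\{Pf-E(P_nf\mid\mathcal G):f\in\mathcal L,\ P(f>0)\le\alpha\}. \tag{20}$$

Let $d=2$ and $s=(\alpha/(4\kappa))^{1/2}$. Every 1-Lipschitz $u:[0,s]^2\to[0,s]$ has the extension $f(x)=\sup_y(u(y)-\rho(x,y))_+$. This function is bounded by $s$ and vanishes outside $[0,2s]^2$, so it is allowed in (20). Write $P=\eta U+(1-\eta)P'$, where $U$ is uniform on $[0,s]^2$ and $\eta=s^2/\kappa$, and generate the sample from this mixture. Let $\mathcal G$ record the component labels and the $N$ observations drawn from $U$, whose empirical probability is $\hat U$. Then

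$$Pf-E(P_nf\mid\mathcal G)=\frac Nn(Uf-\hat Uf)+\Big(\eta-\frac Nn\Big)(Uf-P'f).$$

By (15) and (20),

$$Eh_n(\alpha)\ge\frac s{n\alpha}\big\{cE\Psi(N)-\sqrt{n\eta}\big\}.$$

As $n\eta\ge c\sqrt n$ and $n$ is large, Chebyshev's inequality gives $E\Psi(N)\ge c(n\eta\log n)^{1/2}$. Since $s\sqrt\eta\asymp\alpha$, the required bound follows.

Let $d=1$. Divide $S$ into $k=\lceil2/\alpha\rceil$ intervals of equal mass. Let $\mathcal G$ be generated by their counts $N_1,\dots,N_k$, and put $\mu=n/k\ge2\Lambda\ge\log k$. The tent of slope one on each interval has conditional mean at least $c\alpha$ on that interval. Hence (20) gives

$$Eh_n(\alpha)\ge\frac cn\,E\max_i(\mu-N_i)_+.$$

Since $\log k\asymp\Lambda$, it suffices to show that the last expectation is at least $c\sqrt{\mu\log k}$.

If $\log k<27$, this follows from $E(\mu-N_1)_+=\frac12E|\mu-N_1|\ge c\sqrt\mu$, which is obtained by comparing second and fourth moments. Otherwise we use the reverse Chernoff bound of Klein and Young [12]. For a binomial variable $N$ with mean $\mu$ and success probability at most $1/2$, it states that $\Pr(N\le(1-\epsilon)\mu)\ge e^{-9\epsilon^2\mu}$ whenever $0<\epsilon\le1/2$ and $\epsilon^2\mu\ge3$. Taking $9\epsilon^2\mu=\log k$ shows that each event $\{\mu-N_i\ge\sqrt{\mu\log k}/3\}$ has probability at least $1/k$. By negative association, at least one of them occurs with probability at least $1-e^{-1}$. □

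**Theorem 17.** *Let $P$ have a density on $[0,1]^d$ with values in $[\kappa^{-1},\kappa]$. For all $n\ge2$ and $1/n\le\alpha\le1$,*

$$Eh_n(\alpha)\asymp e_n(\alpha).$$

*If $d\ge2$, then also $EH_n(\alpha)\asymp e_n(\alpha)$ and $EH_n(0)\asymp(\log n/n)^{1/d}$.*

**Proof.** After Propositions 15 and 16, only the levels $\beta<1/n$ remain. For these, $P_n^\beta=P_n^{1/n}$ and $P^{1/n}\subset P^\beta$. Divide $S$ into cubes $F$ of side at most $Cn^{-1/d}$ and mass at least $1/n$. Every $Q\in\mathcal P$ is within $Cn^{-1/d}$ of $\sum_FQ(F)P(\cdot\mid F)$, which belongs to $P^{1/n}$. Thus $H_n(1/n)\le H_n(0)\le H_n(1/n)+Cn^{-1/d}$. □

## 4. Applications to depth-trimmed regions

We finish by transferring these results to the two families of regions considered by Cascos and López-Díaz [7]. The space $S$ is again arbitrary.

**Definition 18.** *Given a location estimate $L:\mathcal P\to R^k$, a class $\mathcal F\subset\mathcal L$ and $\varepsilon\ge0$, the location and integral trimmed regions of level $\beta$ are*

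$$\mathrm D_L^\beta(P)=\{L(Q):Q\in P^\beta\},\qquad\mathrm D_{\mathcal F}^{\beta,\varepsilon}(P)=\bigcup_{Q\in P^\beta}\{x:f(x)-\varepsilon\le Qf\text{ for all }f\in\mathcal F\}.$$

We denote the Hausdorff distance in $R^k$ by $d_H$.

**Theorem 19.** *Let $\{\alpha_n\}_n$ be admissible and satisfy (A) and (B). With probability one, the following statements hold.*

*(i) For every $L$ that is uniformly continuous with respect to $w$,*

$$\sup_{\alpha_n\le\beta\le1}d_H\big(\mathrm D_L^\beta(P_n),\mathrm D_L^\beta(P)\big)\to0,$$

*and the convergence is uniform over any class of estimates with a common modulus of continuity.*

*(ii) For every $\varepsilon>0$ and all large $n$, simultaneously for all $\beta\in[\alpha_n,1]$ and all $\mathcal F\subset\mathcal L$,*

$$\mathrm D_{\mathcal F}^{\beta,0}(P)\subset\mathrm D_{\mathcal F}^{\beta,\varepsilon}(P_n)\subset\mathrm D_{\mathcal F}^{\beta,2\varepsilon}(P).$$

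*Conversely, if (i) holds a.s. for an admissible sequence, then (A) and (B) hold.*

**Proof.** By compactness, each element of $P^\beta$ is within $h_n(\beta)$ of an element of $P_n^\beta$, and conversely. If $L$ has a non-decreasing modulus of continuity $\omega$, the supremum in (i) is therefore at most $\omega(H_n(\alpha_n))$. For the same reason, the inclusions in (ii) hold as soon as $H_n(\alpha_n)\le\varepsilon$. Both statements follow from Theorem 10.

For the converse, take the 1-Lipschitz estimates $L(Q)=Qf$ with $f\in\mathcal L$. Their regions are intervals with right endpoint $M_\beta(P,f)$. By (3), uniform convergence over this class forces $H_n(\alpha_n)\to0$ a.s., and Theorem 10 applies. □

On the unit cube, the same proof transfers the upper bounds of Theorems 14 and 17 to the regions of every Lipschitz location estimate. These include the zonoid regions, which are induced by the mean.
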